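# Tight Last-Iterate Rates for Constrained MDPs: Primal-Dual Beats Dual Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Lin, Chen and Vaswani (2026) study a family of methods for constrained Markov decision processes that takes $K$ entropy-regularized natural policy gradient steps per dual update. Their last-iterate guarantee improves from $\tilde O(\epsilon^{-3.5})$ gradient evaluations for the primal-dual method ($K=1$) to $\tilde O(\epsilon^{-2})$ for dual descent ($K\to\infty$). We determine the optimal complexity of this family up to one logarithm, and find that the true order is the reverse. Every constant choice of $K$, step-sizes and regularizers needs $\Omega(\epsilon^{-3/2})$ evaluations. The main hard instance has ten states, and on it the discretization error of the policy update sustains an exact periodic orbit. Dual descent needs $\Omega(\epsilon^{-2})$ updates even if its inner problems are solved for free. In contrast, one short policy step followed by one long dual step attains $O(\epsilon^{-3/2}\ln(1/\epsilon))$, with no coverage assumption, warm start or extrapolation.

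## 1 Introduction

In a constrained Markov decision process (CMDP), an agent maximizes reward while keeping other cumulative quantities above given thresholds. Classical guarantees for Lagrangian methods concern a mixture of all iterates (Ding et al., 2020). Since only one policy is deployed, later work bounds the error of the last iterate (Ying et al., 2022; Ding et al., 2023).

Lu et al. (2026) connect the two main approaches. Their algorithm takes $K$ steps of entropy-regularized natural policy gradient (`E-NPG`) between updates of the multiplier. It is a primal-dual (`PD`) method for $K=1$ and becomes dual descent (`DD`) as $K\to\infty$. After a warm start, it needs $\tilde O(\epsilon^{-2-3/2^K})$ gradient evaluations. These upper bounds leave open whether truncating the inner loop has a real cost, and whether $\epsilon^{-2}$ is the limit of the method. We answer both questions.

| Tuning | Lu et al. (2026) | This paper |
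|---|---|---|
| `DD` | $\tilde O(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ |
| Full policy steps, fixed $K$ | $\tilde O(\epsilon^{-2-3/2^K})$ with warm start | $\tilde\Theta(\epsilon^{-2})$, with or without it |
| Best tuning with $K=1$ | $\tilde O(\epsilon^{-3.5})$ with warm start, $\tilde O(\epsilon^{-5})$ without | $\tilde\Theta(\epsilon^{-3/2})$ |
| Best tuning overall | $\tilde O(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-3/2})$ |

*Table 1: Worst-case number of gradient evaluations. No entry assumes coverage.*

**Contribution 1.** In Section 3, we prove an $\Omega(\epsilon^{-3/2})$ lower bound for every constant tuning. Any tuning aggressive enough to go faster cycles forever on some ten-state CMDP, starting from the uniform policy and the zero multiplier.

**Contribution 2.** We show that solving the inner problem well slows the method down. If the inner steps cover a fraction $\alpha$ of the way to the inner solution, then $\Omega(\alpha\epsilon^{-2})$ dual updates are necessary.

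**Contribution 3.** In Section 4, we attain the exponent $3/2$ with $K=1$ by changing only the two step-sizes. Thus `PD` is polynomially faster than `DD`. We also show that with full policy steps the exponent is $2$ for every $K$.

## 2 Problem Formulation & Background

Consider a finite CMDP with action set $\mathcal A$, transition kernel $P$, initial distribution $\rho$, discount $\gamma$, reward $r\in[0,1]$, constraint rewards $c\in[0,1]^m$ and thresholds $b\in\mathbb R^m_+$. Let $g(\pi)=V_c^\pi(\rho)-b$. The problem is to maximize $V_r^\pi(\rho)$ subject to $g(\pi)\ge0$. A policy is *$\epsilon$-optimal* if its reward is at least the optimum minus $\epsilon$ and $g_i(\pi)\ge-\epsilon$ for all $i$.

**Assumption 1 (Slater condition).** Some policy satisfies $g_i(\pi)\ge\zeta>0$ for all $i$.

Let $V^\pi_\lambda$ and $Q^\pi_\lambda$ be the soft value functions for reward $r+\lambda\cdot c$ and entropy weight $\tau$. Let $\pi^*_\lambda$ be the soft-optimal policy. An `E-NPG` step of size $h$ replaces $\pi$ by the policy proportional to $\pi^{1-h\tau}\exp(hQ^\pi_\lambda)$. In the notation of Lu et al., $h=\eta/(1-\gamma)$. Their `PD` results use the *full step* $h=1/\tau$.

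**Algorithm 1 (Lu et al., 2026).** Start from $\lambda_0=0$ and the uniform policy $\pi_{-1}$. In round $t=0,1,\dots$:

1. Obtain $\pi_t$ from $\pi_{t-1}$ by $K$ `E-NPG` steps with multiplier $\lambda_t$.
2. Set $g_t=g(\pi_t)$ and $\lambda_{t+1}=\mathrm{Proj}_\Lambda[(1-\beta\mu)\lambda_t-\beta g_t]$.

Here $\Lambda=\big[0,\frac{2+2\tau\ln|\mathcal A|}{(1-\gamma)\zeta}\big]^m\supseteq[0,2]^m$. Using a separate $\zeta_i$ for each constraint changes nothing below.

A *tuning* consists of $\tau,\mu,\beta,h>0$ with $h\tau\le1$ and $\beta\mu\le1$, together with $K\in\{1,2,\dots,\infty\}$. It may depend on $\epsilon$. Lu et al. finish by computing $\pi^*_{\lambda_t}$ to high accuracy, which takes $O(\ln(1/\epsilon))$ full steps (Cen et al., 2022). We grant this for free and allow either output. A tuning *solves* a CMDP in $T\ge1$ rounds if $\pi_t$ is $\epsilon$-optimal for all $t\ge T$, or if $\pi^*_{\lambda_t}$ is $\epsilon$-optimal for all $t\ge T$. The cost is $KT$ gradient evaluations.

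Define
$$\mathcal L(\pi,\lambda)=V^\pi_\lambda(\rho)-\lambda\cdot b+\tfrac\mu2\|\lambda\|^2,\qquad F(\lambda)=\max_\pi\mathcal L(\pi,\lambda).$$
Let $\lambda^\star$ minimize $F$ on $\Lambda$, and put $\pi^\star=\pi^*_{\lambda^\star}$. The symbols $O$ and $\lesssim$ hide constants depending only on $\gamma,m,\zeta,|\mathcal A|$.

**Fact 1 (Lu et al., Proposition 1, Lemmas 2 and 6).** The function $F$ is $\mu$-strongly convex. Its gradient is $g(\pi^*_\lambda)+\mu\lambda$, and is $O(1/\tau+\mu)$-Lipschitz. For $\tau\le 1$ and $\lambda\in\Lambda$, the policy $\pi^*_\lambda$ is $O(\tau+\mu+\|\lambda-\lambda^\star\|/\tau)$-optimal.

## 3 Lower Bounds for Every Tuning

We first restrict the parameters using problems with one decision state, and then exclude the remaining fast tunings with a cycle. Let $\mathcal M$ be the class of CMDPs with $\gamma=1/2$, two actions, five constraints, at most ten states, and Slater constant at least a fixed absolute $\zeta_0>0$. The inner loop enters through
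$$\alpha=1-(1-h\tau)^K,\qquad H=\alpha/\tau .$$
Thus $H$ is the effective policy step of one round. Both `DD` and full steps have $\alpha=1$.

### 3.1 Restrictions from One Decision State

**Lemma 1.** For small $\epsilon$, a tuning that solves every CMDP in $\mathcal M$ in $T$ rounds satisfies:

1. $\tau\le32\epsilon$ and $H(T+1)\ge1/(128\epsilon)$;
2. $\mu\le4\epsilon$ and $\beta T\ge1/(4\epsilon)$;
3. $H\beta\le32$ or $H\le64\epsilon$.

If $\alpha=1$, this holds for any initial policy.

These restrictions still allow $H\asymp\beta\asymp1$ and $T\asymp1/\epsilon$. Linearization cannot exclude this: near an interior solution, the algorithm with short policy steps is the heavy-ball method on the dual.

### 3.2 A Resonant Cycle

The obstruction appears when one decision precedes another. The earlier decision is updated with the old policy at the later state, so it incurs an error quadratic in the policy's movement. We let the multipliers oscillate at frequencies $\omega$ and $2\omega$ and arrange for this error to feed both oscillations. At logit amplitude $\sqrt\epsilon$, it can offset the damping from both regularizers.

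**Lemma 2.** There is an absolute constant $M$ with the following property. If
$$\tau,\mu\le32\epsilon,\qquad H\beta\le32,\qquad \min\{H,\beta\}\ge MK\sqrt\epsilon,$$
then on some CMDP in $\mathcal M$ the iterates are eventually periodic, and each of the two outputs fails to be $\epsilon$-optimal infinitely often.

Both lemmas are proved in Appendix A.

**Theorem 1.** For small $\epsilon$, a tuning that solves every CMDP in $\mathcal M$ in $T$ rounds satisfies
$$KT=\Omega(\epsilon^{-3/2})\qquad\text{and}\qquad T=\Omega(\alpha\,\epsilon^{-2}).$$
For `DD`, and for full steps with any $K$, the bound $T=\Omega(\epsilon^{-2})$ holds even after a warm start.

*Proof.* If $H\le64\epsilon$, Lemma 1(1) gives $T=\Omega(\epsilon^{-2})$. Otherwise $H\beta\le32$, so
$$T\ge\frac1{4\epsilon\beta}\ge\frac{\alpha}{128\,\epsilon\tau}=\Omega(\alpha\epsilon^{-2}).$$
In this case Lemma 2 also forces $\min\{H,\beta\}<MK\sqrt\epsilon$. Parts 1 and 2 of Lemma 1 then give $KT=\Omega(\epsilon^{-3/2})$. ∎

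**Comparison to prior work.** Showing that each tuning is either slow or cycles is the strategy of Goujaud et al. (2023) for the heavy-ball method, following Lessard et al. (2016). They choose an arbitrary smooth convex function and an initial point. Our cycle must be realized by a CMDP from a prescribed start, and it is driven by an error specific to sequential decisions. Baelde (2026) studies resonance in primal-dual learning caused by a changing environment. Our environment is stationary.

## 4 A Matching Primal-Dual Method

We take the tuning at the edge of the region allowed by Section 3:
$$K=1,\qquad\tau=\mu=\epsilon,\qquad h=c_1\sqrt\epsilon,\qquad\beta=c_2/h.\tag{1}$$
The analysis uses a third constant $c_3$. We choose $c_2,c_3$ small, then $c_1\le c_2$ small, and then assume $\epsilon$ is small. Hidden constants do not depend on $c_1,c_2,c_3$. In particular, $\beta\ge1$, $h\le1/\beta$ and $\beta\mu\le1/2$.

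With these steps $\pi_t$ need not track $\pi^*_{\lambda_t}$, so we study the velocities of the two players. Let $A^\pi_\lambda=Q^\pi_\lambda-\tau\ln\pi-V^\pi_\lambda$ and $A_c^\pi=Q_c^\pi-V_c^\pi$. Let $\nu^\pi$ be the unnormalized discounted occupancy measure, and put $\nu_t=\nu^{\pi_t}$. With products taken entrywise over state-action pairs, define
$$v_t=\lambda_{t+1}-\lambda_t,\qquad p_t=\sqrt{\nu_{t-1}}\,A^{\pi_{t-1}}_{\lambda_t},\qquad B_t=\sqrt{\nu_t}\,A_c^{\pi_t}.$$
The matrix $B_t$ has one column per constraint. The velocities nearly obey a linear system.

**Lemma 3.** The norms of $v_t,p_t,B_t$ are $O(1)$, and
$$p_{t+1}=p_t+B_tv_t+O(h\|p_t\|),\qquad B_t-B_{t-1}=O(h\|p_t\|),$$
$$g_t-g_{t-1}=hB_t^\top p_t+O(h^2\|p_t\|^2),\qquad \mathcal L(\pi_t,\lambda_t)-\mathcal L(\pi_{t-1},\lambda_t)\ge\tfrac h2\|p_t\|^2 .$$

Put $\iota=c_3h\tau$ and fix any $T\ge100\,\iota^{-1}\ln(1/\epsilon)$. We localize sums around round $T$ by writing $[\![f_t]\!]=\sum_{t\ge1}w_tf_t$ with $w_t=e^{-\iota|t-T|}$. Three quantities measure the error:
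$$u_t=\lambda_t-\lambda^\star,\quad D_t=\sum_s\nu^{\pi^\star}(s)\,\mathrm{KL}(\pi^\star\|\pi_t)(s),\quad G_t=V^{\pi^\star}_{\lambda^\star}(\rho)-V^{\pi_t}_{\lambda^\star}(\rho)\ge0 .$$
The vector $N_{t+1}=-v_t/\beta-\mu\lambda_t-g_t$ lies in the normal cone of $\Lambda$ at $\lambda_{t+1}$. Likewise, $N^\star=-\nabla F(\lambda^\star)$ lies in the normal cone at $\lambda^\star$. Hence $R_t=\langle u_t,N_t-N^\star\rangle\ge0$. Define
$$\mathcal E=[\![\tau D_t+G_t+\mu\|u_t\|^2+R_t]\!],\qquad\mathcal V=[\![\|v_t\|^2]\!],\qquad\mathcal P=[\![\|p_t\|^2]\!].$$

The dual velocity controls both the error and the policy velocity.

**Lemma 4.** $\mathcal E\lesssim\mathcal V/\tau+\epsilon^{20}$.

**Lemma 5.** $h\mathcal P\lesssim\mathcal V/\beta+\epsilon^{20}$.

The last lemma says that the dual velocity can be sustained only by the error terms in Lemma 3. The difficulty is the projection, which can act in every round when the dual step is this long. We handle it by using the normal-cone inequalities at all time lags together.

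**Lemma 6.** $\mu\mathcal V\lesssim h\,(h\mathcal P+\mathcal V/\beta)+\epsilon^{20}$.

Lemmas 3–6 are proved in Appendix B.

**Theorem 2.** Under Assumption 1, with tuning (1), both $\pi_T$ and $\pi^*_{\lambda_T}$ are $O(\epsilon)$-optimal for every $T\ge C\epsilon^{-3/2}\ln(1/\epsilon)$. The constant $C$ depends only on $\gamma,m,\zeta,|\mathcal A|$.

*Proof.* Lemmas 5 and 6 give $\epsilon\mathcal V\lesssim(h/\beta)\mathcal V+\epsilon^{20}$, where $h/\beta=c_1^2\epsilon/c_2$. For small $c_1$, this yields $\mathcal V\lesssim\epsilon^{19}$. Since $w_T=1$, Lemma 4 gives $D_T+\|u_T\|^2\lesssim\epsilon^{17}$. By Fact 1, $\pi^*_{\lambda_T}$ and $\pi^\star$ are $O(\epsilon)$-optimal. By (B2) below, the values of $\pi_T$ are within $O(\sqrt{D_T})$ of those of $\pi^\star$. ∎

The lower bound for full steps is also tight (Appendix C).

**Proposition 1.** Under Assumption 1, fix $K\ge1$ and take $\tau=\mu=\epsilon$, $h=1/\tau$ and $\beta=c_0\tau$ for a small constant $c_0$. Both outputs are $O(\epsilon)$-optimal after $O(\epsilon^{-2}\ln(1/\epsilon))$ rounds, with or without a warm start.

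**Comparison to prior work.** To our knowledge, the best previous single-loop last-iterate bound free of coverage and instance-dependent constants was the $\tilde O(\epsilon^{-3.5})$ of Lu et al. Faster rates are known for other algorithms. Li et al. (2024) use acceleration and Gladin et al. (2023) use cutting planes, both with inner loops and further assumptions. The optimistic method of Ding et al. (2023) has an instance-dependent linear rate.

Alternation is known to speed up averaged iterates in bilinear games (Nan et al., 2025, 2026; Nan and Kroer, 2026). The error exploited in Lemma 2 does not arise there.

Lemma 4 builds on the KL telescoping of Agarwal et al. (2021) and Ding et al. (2023). Combining a velocity energy with the value of a saddle function goes back to Brayton and Moser (1964). Monotonicity inequalities at all lags underlie the multipliers of Zames and Falb (1968).

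## 5 Conclusion

The optimal last-iterate exponent of Algorithm 1 is $3/2$. It is attained at $K=1$, while dual descent has exponent $2$. Our lower bound concerns this family with constant parameters. It does not cover other multiplier updates, time-varying schedules, the averaged $\mu=0$ variant of Lu et al., or warm starts combined with short policy steps. We have not optimized the dependence on the horizon or on $m$.

---

# Supplementary Material

Notation introduced in an appendix is local to it.

## A Proofs of the Lower Bounds

All instances have actions $\pm1$ and an absorbing state that pays nothing. We let rewards and constraint rewards lie in $[-\frac12,\frac12]$. Adding $\frac12$ to them and $1$ to the thresholds restores the usual range without changing the iterates or the errors. The *mass* of a state is its initial probability. Unassigned mass goes to the absorbing state.

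A policy with *logit* $z$ at a state plays $a$ with probability $e^{az}/(2\cosh z)$, so its mean action is $\tanh z$. A *leaf* $(r,\ell)$ is a state where action $a$ earns reward $ar$ and constraint vector $a\ell$, and then leads to the absorbing state. One `E-NPG` step maps its logit to $(1-h\tau)z+h(r+\ell\cdot\lambda)$. Therefore
$$z_t=(1-\alpha)z_{t-1}+H(r+\ell\cdot\lambda_t),\qquad z_{-1}=0.\tag{A1}$$
The logit of $\pi^*_\lambda$ is $(r+\ell\cdot\lambda)/\tau$.

### A.1 Proof of Lemma 1

Use one leaf of mass one, with $\ell=\frac12$ in the first constraint. The other constraints have constant positive slack, so their multipliers remain zero. When $\alpha=1$, (A1) does not depend on the initial policy.

**(1)** Take $r=-\Delta$ and $g=\frac12\tanh z+\frac14$. The optimal reward is $\Delta/2$. Suppose $\Delta\min\{H(T+1),1/\tau\}\le\frac14$. By induction, $\lambda_t=0$ and $z_t\in[-\frac14,0]$ for $t\le T$. So $\pi_T$ loses at least $\Delta/4$.

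If $\tau>32\epsilon$, take $\Delta=8\epsilon$. The logit of $\pi^*_0$ also lies in $[-\frac14,0]$, so both outputs fail.

If $\tau\le32\epsilon$ and $H(T+1)<1/(128\epsilon)$, take $\Delta=32\epsilon$. Then $\pi_T$ fails. The policy $\pi_0^*$ has logit at most $-1$ and violates the constraint by more than $0.1$.

**(2)** Take $r=-\frac12$ and $g=\frac12(1+\tanh z)-2\epsilon$. Since $g\ge-2\epsilon$, we have $\lambda_t\le2\epsilon\min\{\beta t,1/\mu\}$. If (2) fails, then $\lambda_t\le\frac12$ for $t\le T$. By (A1) and part 1, both outputs at round $T$ have logit at most
$$-\tfrac18\min\{H(T+1),1/\tau\}\le-1/(1024\epsilon).$$
Both therefore violate the constraint by more than $\epsilon$.

**(3)** Suppose $H\beta>32$. Put
$$y=\min\{1,\beta/32\},\quad r=-\frac{y}{2(2-\alpha)},\quad x=-Hr,\quad g=\tfrac12(\tanh z+\tanh x)-\frac y\beta .$$
Then $z_0=-x$, $\lambda_1=y$ and $z_1=0$. Since $x\ge Hy/4$, we have $\frac12\tanh x\ge\frac1{16}\min\{1,Hy\}\ge2y/\beta$. Hence
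$$g_1\ge\tfrac1{32}\min\{1,Hy\}\ge y/\beta .$$
So $\lambda_2=0$, and the iterates have period two.

If $\beta\le32$, both outputs violate the constraint by at least $1/32$ in even rounds. If $\beta>32$, then $y=1$. In odd rounds both outputs have nonnegative logit, and so lose reward at least $2|r|g_1\ge\min\{1,H\}/64$. Success therefore requires $H\le64\epsilon$. ∎

### A.2 Proof of Lemma 2

**Step 0: Scales.** Let $\delta$ be a small absolute constant. Choose an even integer $n$ such that $\omega=2\pi/n$ lies in $[\frac\delta2\sqrt{H\beta},\delta\sqrt{H\beta}]$. Put
$$X=\sqrt\epsilon,\quad\kappa=\frac{\omega^2}{H\beta},\quad U=\frac{\omega X}H,\quad\chi=\frac{h\tau(1-h\tau)^{K-1}}\alpha,\quad\sigma=\chi\omega X .$$
Thus $\kappa\in[\delta^2/4,\delta^2]$. In this proof, hidden constants are independent of $\delta$ and $M$. A quantity is $o(1)$ if it becomes uniformly small when $\delta$ is small and then $M$ is large.

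The hypotheses give $X\le6/M$, $U\le\omega/M$ and
$$\frac X\omega\le\frac2{\delta MK},\qquad\frac{\alpha+\beta\mu}{\omega^2}=\frac{\tau/\beta+\mu/H}{\kappa}\le\frac{64X}{\kappa MK}.$$
In particular $\alpha\le\frac12$. Together with $h\tau\le\alpha\le Kh\tau$, this gives $\frac1{2K}\le\chi\le1$. Consequently
$$\omega,\ U=o(1),\qquad X=o(\kappa),\qquad X^2=o(\sigma),\qquad\alpha+\beta\mu=o(\omega\sigma).\tag{A2}$$

We use the orthonormal vectors
$$\mathbf e_0=\tfrac12(1,1,1,1,0),\quad\mathbf e_1=\tfrac12(1,1,-1,-1,0),\quad\mathbf e_2=\tfrac12(1,-1,1,-1,0),\quad\mathbf e_3=(0,0,0,0,1).$$
Steps 1 and 2 build a cycle in the plane of $\mathbf e_1,\mathbf e_2$, ignoring the projection. Step 3 uses $\mathbf e_0,\mathbf e_3$ to keep that cycle inside $\Lambda$.

**Step 1: Forks.** Let $\xi_t\in\mathbb R^2$ be the planar part of $\lambda_t$. For a centre $\bar\xi$ chosen below, define
$$x_t=(1-\alpha)x_{t-1}+H(\xi_t-\bar\xi),\qquad x_{-1}=0.\tag{A3}$$
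A *planar leaf* with direction $\ell$ in this plane is the leaf $(-\ell\cdot\bar\xi,\ell)$. Its logit is $\ell\cdot x_t$.

A *fork* consists of a root and two planar leaves of mass zero, with directions $\ell_\pm$. At the root, action $a$ earns $a(r'-\ell\cdot\bar\xi)$ and the planar constraint vector $a\ell$, and leads to leaf $a$. Put $\phi=\ln\cosh$ and
$$\psi(x)=\tfrac14\big(\phi(\ell_+\cdot x)-\phi(\ell_-\cdot x)\big),\qquad\psi_2(x)=\tfrac18\big((\ell_+\cdot x)^2-(\ell_-\cdot x)^2\big).$$

Suppose an inner step moves a leaf's logit from $z$ to $z^+$. The entropy there is $\ln2+\phi(z)-z\phi'(z)$. So $h$ times the leaf's soft value before the step equals $h\tau\phi(z)+\phi'(z)(z^+-z)$, up to a constant common to all leaves.

Write the root logit as $y=\ell\cdot x+\psi(x)-E$. Substituting the two leaf values into the root's update gives the exact recursion
$$E^+=(1-h\tau)E+\big[\psi(x^+)-\psi(x)-\nabla\psi(x)\cdot(x^+-x)\big]-hr'.$$
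Inner step $j=0,\dots,K-1$ of round $t$ moves $x$ by the fraction $h\tau(1-h\tau)^j/\alpha$ of $x_t-x_{t-1}$. For $x=O(X)$, summing over $j$ yields $E_{-1}=0$ and
$$E_t=(1-\alpha)E_{t-1}+\chi\big[\psi_2(x_t-x_{t-1})+O(X^2\|x_t-x_{t-1}\|^2)\big]-Hr'.\tag{A4}$$

The constraint value at the root is $(\ell+\nabla\psi(x))\tanh y+\frac14\sum_\pm\ell_\pm\tanh(\ell_\pm\cdot x)$. When $E=O(X^2)$, it equals
$$\Big(\ell\ell^\top+\tfrac14\sum_\pm\ell_\pm\ell_\pm^\top\Big)x+\nabla\big[(\ell\cdot x)\psi_2(x)\big]-E\ell+O(X^3).\tag{A5}$$

We use two forks, with parameters $q,q'$:

| $\ell$ | $\ell_+$ | $\ell_-$ | $\psi_2$ | Linear part | Signed mass of root |
|---|---|---|---|---|---|
| $\mathbf e_1$ | $\frac{\mathbf e_1+\mathbf e_2}2$ | $\frac{\mathbf e_1-\mathbf e_2}2$ | $x_1x_2/8$ | $\mathrm{diag}(\frac98,\frac18)$ | $8\kappa(q+\chi\omega q')$ |
| $\mathbf e_2$ | $0$ | $\mathbf e_1$ | $-x_1^2/8$ | $\mathrm{diag}(\frac14,1)$ | $8\kappa q$ |

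A negative signed mass means that we use its absolute value, swap the two leaves and negate $r'$. This negates $\psi$ and $E$ and preserves the linear part. The gradient terms in (A5) then sum to $\kappa\chi\omega q'\,\nabla(x_1^2x_2)$.

Add planar leaves with directions $\mathbf e_1$ and $\mathbf e_2$. Choose their masses so that the total linear part is $\mathrm{diag}(\kappa_1,\kappa_2)$, where
$$H\beta\kappa_i=\Omega_i+\omega^2\sigma k_i,\qquad\Omega_j=4\sin^2(j\omega/2).$$
For $(k_1,k_2,q,q')\in[-\frac1{30},\frac1{30}]^4$, both masses lie in $[\kappa/2,5\kappa]$.

**Step 2: An exact periodic orbit.** Let $\theta_t=\omega(t+1)$, $f_1(\theta)=\sin\theta$ and $f_2(\theta)=\sin2\theta+\cos2\theta-1$. We look for an orbit of the form
$$x_t=X\big(f(\theta_t)+d_t\big),\qquad d\ \text{$n$-periodic},\quad d_{-1}=0,\quad\|d_t-d_{t-1}\|_\infty\le\omega^2 .$$
The admissible $(k_1,k_2,q,q',d)$ form a compact convex set $\mathcal B$.

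For a point of $\mathcal B$, set $\bar\xi=-x_0/H$ and define $\xi_t$ by (A3). Then $\xi$ is periodic and $\xi_0=0$. Feed this sequence to the policy update. In each fork choose $r'$ so that $E_{n-1}=0$, which makes $E$ periodic.

Since $n\alpha=o(1)$, (A4) is a Riemann sum with its mean removed:
$$E_t=X\sigma\Big(\int_0^{\theta_t}\big[\psi_2(f')-\mathrm{mean}\,\psi_2(f')\big]\,d\theta+o(1)\Big).$$
By (A2) and (A5), the planar coordinates of $g_t$ are
$$\mathbf e_i\cdot g_t=\kappa_ix_{t,i}+\kappa X\sigma\big[qI_i(\theta_t)+q'W_i(\theta_t)+o(1)\big]-\mathbf e_i\cdot b,\tag{A6}$$
where
$$I_1=-\int_0^\theta f_1'f_2',\qquad I_2=\tfrac14\sin2\theta,\qquad W_1=2f_1f_2,\qquad W_2=f_1^2 .$$

It remains to enforce the dual update $\xi_{t+1}=(1-\beta\mu)\xi_t-\beta g_t$ in the plane. By (A3), it is equivalent to
$$x_{t+1}-2x_t+x_{t-1}+(\alpha+\beta\mu-\alpha\beta\mu)(x_t-x_{t-1})+\alpha\beta\mu\,x_t=-H\beta(g_t+\mu\bar\xi).$$
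The last two terms on the left are $o(\omega^2\sigma X)$. Any constant can be absorbed into the thresholds. So it suffices to solve, for $i=1,2$,
$$d_{t+1,i}-2d_{t,i}+d_{t-1,i}+\Omega_id_{t,i}=-\omega^2\sigma\big[(k_if_i+qI_i+q'W_i)(\theta_t)+\varrho_{t,i}\big]+\text{const}.\tag{A7}$$
The remainder $\varrho$ is continuous on $\mathcal B$ and uniformly $o(1)$.

The operator on the left annihilates exactly the harmonics $\pm i$. The sine and cosine coefficients of $k_if_i+qI_i+q'W_i$ at harmonic $i$ are
$$(k_1-q-3q',\ q'-q)\quad\text{for }i=1,\qquad(k_2+q/4,\ k_2-q'/2)\quad\text{for }i=2 .$$
These four numbers are an invertible linear function of $(k_1,k_2,q,q')$.

Define a continuous map on $\mathcal B$ as follows, with $\varrho$ evaluated at the input point.

- Choose new parameters that cancel the harmonics $\pm i$ of the bracket in (A7). They are $o(1)$.
- Solve (A7) for a new $d$ on all harmonics other than $0$ and $\pm i$. Add a constant so that $d_{-1}=0$.

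For $0<|j|\le n/2$ with $|j|\ne i$, we have $|\Omega_i-\Omega_j|\gtrsim\omega^2j^2$. Differencing multiplies harmonic $j$ by at most $\omega|j|$. Since the bracket is bounded and $\sum j^{-2}<\infty$, Cauchy–Schwarz and Parseval show that the increments of the new $d$ are $O(\omega\sigma)=o(\omega^2)$.

The map therefore sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, which solves (A7) exactly. By (A3), this orbit satisfies
$$\xi_t-\bar\xi=U\big(f'(\theta_t)+o(1)\big),\qquad\|\xi_t\|_1\lesssim U\min\{1,\omega t\}.\tag{A8}$$

**Step 3: Staying inside $\Lambda$.** Add a leaf $(r,\ell)$ with $\ell=\frac12(\mathbf e_0\cos\vartheta+\mathbf e_3\sin\vartheta)$. Its mass is $\kappa_0=4\varpi^2/(H\beta)$, where $\varpi=4/n$, so $\kappa_0\asymp\kappa$. Let $z_t$ be its logit, and define
$$S_t(\bar b)=\sum_{j=0}^{t-1}(1-\beta\mu)^{t-1-j}(\bar b-\tanh z_j).$$
Set the thresholds along $\mathbf e_0$ and $\mathbf e_3$ to $\frac{\kappa_0}2b'\cos\vartheta$ and $\frac{\kappa_0}2b''\sin\vartheta$. Until the projection acts,
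$$\mathbf e_0\cdot\lambda_t=\tfrac{2\varpi^2}H\cos\vartheta\,S_t(b'),\qquad\mathbf e_3\cdot\lambda_t=\tfrac{2\varpi^2}H\sin\vartheta\,S_t(b''),$$
$$z_t=(1-\alpha)z_{t-1}+Hr+\varpi^2S_t(\bar b),\qquad\bar b=b'\cos^2\vartheta+b''\sin^2\vartheta .$$
The recursion for $z$ involves only $r$ and $\bar b$, so we choose these first.

Let $L$ be a large absolute constant. Take $\bar b=-LX\cos4$ and $Hr=LX\varpi\,v$, with $v$ bounded. In the time variable $u=\varpi t\in[0,4]$, the recursion for $z_t/(LX)$ is a consistent one-step discretization of
$$\mathsf z''=-\cos4-\mathsf z,\qquad\mathsf z(0)=0,\quad\mathsf z'(0)=v .$$
By (A2) and the discrete Grönwall inequality, its values and difference quotients approximate $\mathsf z$ and $\mathsf z'$ uniformly to $o(1)$.

Since $\mathsf z'(4)=(v-\sin4)\cos4$, the intermediate value theorem gives $v=\sin4+o(1)$ with $z_n=z_{n-1}$ exactly. Then $z_t=LX(\cos(4-u)-\cos4+o(1))$.

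Define $b'$ and $b''$ by the linear equations $S_{n+1}(b')=S_n(b')$ and $S_n(b'')=0$. This gives
$$b'=\bar b+LX(1+o(1)),\qquad b''=\bar b+LX\big(\tfrac{\sin4}4+o(1)\big).$$
As $\sin4<0$, the required $\vartheta\in(0,\pi/2)$ exists, and $\cos\vartheta,\sin\vartheta\ge\frac13$.

The sequences $\varpi S_t(b')/(LX)$ and $\varpi S_t(b'')/(LX)$ approximate, together with their difference quotients, the functions
$$\int_0^u\big(1-\cos(4-u')\big)\,du'\qquad\text{and}\qquad\sin(4-u)-\tfrac{4-u}4\sin4 .$$
The first is at least a constant times $u$ on $[0,4]$. The second is positive on $(0,4)$, because $(\sin u)/u$ decreases there, and it has nonzero slope at both ends. Since $S_0(b'')=S_n(b'')=0$ exactly, $\mathbf e_3\cdot\lambda_t\ge0$ for $t\le n$.

At round $n$ we have $\tanh z_n>b''$, so the projection holds the fifth multiplier at zero. Also $\mathbf e_0\cdot\lambda_{n+1}=\mathbf e_0\cdot\lambda_n$ and $z_n=z_{n-1}$. By (A1), these three quantities stay constant from then on. Thus, for all $t$,
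$$\mathbf e_0\cdot\lambda_t\asymp LU\min\{1,\omega t\}.$$

Choose $L$ so that this dominates $\|\xi_t\|_1$ in (A8). The first four multipliers are $\frac12(\mathbf e_0\cdot\lambda_t\pm\xi_{t,1}\pm\xi_{t,2})$, which lie in $[0,1]$. The projection never acts on them, so we have constructed the actual trajectory of Algorithm 1.

The instance has ten states, and all its rewards are $o(1)$. The vector $b$ lies in the span of $\mathbf e_0,\dots,\mathbf e_3$ and is $O(X)$. Playing $+1$ at the new leaf and uniformly elsewhere gives $g=\kappa_0\ell-b$. Every entry of this vector is $\gtrsim\delta^2$, which fixes $\zeta_0$.

**Step 4: Both outputs fail.** For $t\ge n$, the two outputs have the same logit at the new leaf. So both satisfy $\mathbf e_0\cdot g=-\mu\,\mathbf e_0\cdot\lambda_n\le0$. The first four entries of $g$ are $\frac12(\mathbf e_0\cdot g\pm\mathbf e_1\cdot g\pm\mathbf e_2\cdot g)$. Hence $\epsilon$-optimality requires
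$$|\mathbf e_1\cdot g|+|\mathbf e_2\cdot g|\le2\epsilon=o(\kappa X).\tag{A9}$$

By (A6), $\mathbf e_1\cdot g_t$ varies by at least $\kappa X$ in each period. So $\pi_t$ violates (A9) in each period.

For the other output, take $t,t'\ge n$ with $\theta_t\equiv0$ and $\theta_{t'}\equiv\pi$ modulo $2\pi$. By (A8), $\lambda_t-\lambda_{t'}$ is planar and equals $U(2\mathbf e_1+o(1))$. At the leaf with direction $\mathbf e_1$ and mass at least $\kappa/2$, the two soft-optimal logits are $\pm(1+o(1))U/\tau$. Moreover, $U/\tau=\omega X/\alpha\ge2X$.

For every state $s$, the map $\lambda\mapsto V_c^{\pi^*_\lambda}(s)$ is monotone, being the gradient of a convex function. Keeping only the contribution of that leaf gives
$$\langle g(\pi^*_{\lambda_t})-g(\pi^*_{\lambda_{t'}}),\lambda_t-\lambda_{t'}\rangle\gtrsim\kappa XU .$$
One of the two policies therefore violates (A9). ∎

## B Proofs of the Upper Bound

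### B.1 Helper Facts

The soft performance difference identity is
$$V^{\pi'}_\lambda-V^\pi_\lambda=(I-\gamma P_{\pi'})^{-1}\big[\langle\pi',A^\pi_\lambda\rangle-\tau\,\mathrm{KL}(\pi'\|\pi)\big].\tag{B1}$$

Write $\|\cdot\|_\pi$ for the $L^2(\nu^\pi)$ norm. The flow inequality $\gamma\sum_{s,a}\nu^\pi(s,a)P(s'|s,a)\le\nu^\pi(s')$ and Jensen's inequality give $\|\gamma Pf\|_\pi\le\sqrt\gamma\|f\|_\pi$. Hence $(I-\gamma P_\pi)^{-1}$ has norm $O(1)$ on $L^2(\nu^\pi)$.

Let $\mathsf D(\pi,\pi')=\sum_s\nu^\pi(s)\,\mathrm{KL}(\pi\|\pi')(s)$. For each unregularized reward $\diamond\in\{r,c_1,\dots,c_m\}$,
$$\|\sqrt{\nu^\pi}-\sqrt{\nu^{\pi'}}\|+\|V^\pi_\diamond-V^{\pi'}_\diamond\|_\pi+\|A^\pi_\diamond-A^{\pi'}_\diamond\|_\pi\lesssim\sqrt{\mathsf D(\pi,\pi')}.\tag{B2}$$

For the first term, stop the trajectory at an independent geometric time. The KL divergence between the stopped trajectories is $\mathsf D(\pi,\pi')$, and the final pair has law $(1-\gamma)\nu^\pi$. Now apply data processing and bound the squared Hellinger distance by KL. For the other terms, use $V^\pi_\diamond-V^{\pi'}_\diamond=(I-\gamma P_\pi)^{-1}\langle\pi-\pi',Q_\diamond^{\pi'}\rangle$, Pinsker's inequality and the operator bounds above. Since $\nu^\pi\ge\rho$ on states, (B2) also controls values at $\rho$.

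All summands below are $O(\epsilon^{-2})$, and the indices $t\le T/2$ have total weight $O(\epsilon^{47})$. Boundary terms are therefore $O(\epsilon^{20})$. We omit additive terms of this size. With this convention,
$$\big|[\![f_{t+1}-f_t]\!]\big|\le2\iota[\![|f_t|]\!].\tag{B3}$$
Shifting a nonnegative sequence by $O(1/h)$ indices changes its weighted sum by at most a constant factor.

### B.2 Proof of Lemma 3

At each state, the range of $\tau\ln\pi_t$ is at most a convex combination of the ranges of $\tau\ln\pi_{t-1}$ and of a bounded $Q$-function. Hence $\tau|\ln\pi_t|\lesssim1$, and all advantages are bounded. Since $\Lambda$ is bounded, so are $v_t,p_t,B_t$.

Put $a_t=A^{\pi_{t-1}}_{\lambda_t}$ and $\sigma_t^2(s)=\langle\pi_{t-1},a_t^2\rangle(s)$, so that $\|\sigma_t\|_{\pi_{t-1}}=\|p_t\|$. The update is $\pi_t=\pi_{t-1}e^{ha_t}/Z_t$, and $\langle\pi_{t-1},a_t\rangle=0$. Taylor expansion gives
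$$\ln Z_t=\mathrm{KL}(\pi_{t-1}\|\pi_t)=O(h^2\sigma_t^2),\qquad\pi_t-\pi_{t-1}=\pi_{t-1}\big(ha_t+O(h^2a_t^2+h^2\sigma_t^2)\big).\tag{B4}$$
Thus $\mathsf D(\pi_{t-1},\pi_t)\lesssim h^2\|p_t\|^2$, and (B2) gives the bound on $B_t-B_{t-1}$.

By (B1), the improvement $\delta=V^{\pi_t}_{\lambda_t}-V^{\pi_{t-1}}_{\lambda_t}$ satisfies
$$\delta=(I-\gamma P_{\pi_{t-1}})^{-1}\big[\langle\pi_t-\pi_{t-1},A^{\pi_t}_{\lambda_t}\rangle+\tau\ln Z_t\big].\tag{B5}$$
The bracket is $O(h\sigma_t)$. Since $A^{\pi_t}_{\lambda_t}-a_t=\gamma P\delta-\delta-\tau\ln(\pi_t/\pi_{t-1})$, we obtain
$$\|A^{\pi_t}_{\lambda_t}-a_t\|_{\pi_{t-1}}\lesssim h\|p_t\| .$$
Now $p_{t+1}=\sqrt{\nu_t}A^{\pi_t}_{\lambda_t}+B_tv_t$, so (B2) gives the recursion for $p_t$.

Averaging (B5) over $\rho$ and using (B4) gives $\delta(\rho)=h\|p_t\|^2(1+O(h))$. This is the bound on $\mathcal L$. Finally,
$$g_t-g_{t-1}=\sum_s\nu_{t-1}(s)\langle\pi_t-\pi_{t-1},A_c^{\pi_t}\rangle(s),$$
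and (B4) with (B2) gives its expansion. ∎

One consequence of Lemma 3 is
$$\|N_{t+1}-N_t\|\lesssim(\|v_t\|+\|v_{t-1}\|)/\beta+h\|p_t\|.\tag{B6}$$

### B.3 Proof of Lemma 4

Write $\nu^\star=\nu^{\pi^\star}$ and $J_t=\mathcal L(\pi^\star,\lambda_t)-\mathcal L(\pi_{t-1},\lambda_t)$. The definitions of $N_t$ and $N^\star$ give
$$J_t=G_{t-1}+\langle u_t,g(\pi^\star)-g_{t-1}\rangle=G_{t-1}+\mu\|u_t\|^2+R_t+(\tfrac1\beta-\mu)\langle u_t,v_{t-1}\rangle.\tag{B7}$$
By (B1),
$$\frac{D_t-D_{t-1}}h=-J_t-\tau D_{t-1}+\frac1h\sum_s\nu^\star(s)\ln Z_t(s).$$

Apply (B1) with $\pi'=\pi_t$ and $\pi=\pi_{t-1}$. Its bracket is $[(1-h\tau)\mathrm{KL}(\pi_t\|\pi_{t-1})+\ln Z_t]/h$, with both terms nonnegative. So $\ln Z_t\le h(V^{\pi_t}_{\lambda_t}-V^{\pi_{t-1}}_{\lambda_t})$.

Put $Y_t=\sum_s\nu^\star(s)(V^{\pi^\star}_{\lambda_t}-V^{\pi_t}_{\lambda_t})(s)$. Using (B2),
$$\frac1h\sum_s\nu^\star(s)\ln Z_t(s)\le Y_{t-1}-Y_t+O\big(\|v_{t-1}\|\sqrt{D_{t-1}}\big).$$
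Also $2\langle u_t,v_{t-1}\rangle\ge\|u_t\|^2-\|u_{t-1}\|^2$. Summing with (B3) gives
$$\mathcal E\lesssim\iota\,[\![D_t/h+\|u_t\|^2/\beta+|Y_t|]\!]+\sqrt{\mathcal V\mathcal E/\tau}.\tag{B8}$$

To bound $Y_t$, let $W=V^{\pi^\star}_{\lambda^\star}-V^{\pi_t}_{\lambda^\star}\ge0$. Since $A^{\pi^\star}_{\lambda^\star}=0$, (B1) gives $\gamma P_{\pi_t}W\le W$. Therefore
$$\sum_s\nu_t(s)W(s)\le\sum_{k\ge0}\min\{G_t,O(\gamma^k)\}\lesssim G_t\ln(1/\epsilon)+\epsilon^{20}.$$
Together with $\nu^\star\le2\nu_t+2(\sqrt{\nu^\star}-\sqrt{\nu_t})^2$ and (B2), this yields
$$|Y_t|\lesssim G_t\ln(1/\epsilon)+D_t+\|u_t\|^2+\epsilon^{20}.$$
As $\iota=c_3h\tau$, the first term on the right of (B8) is absorbed into the left side for small $c_3$. The lemma follows. ∎

### B.4 Proof of Lemma 5

Let $\ell_t=\mathcal L(\pi_{t-1},\lambda_t)-F(\lambda^\star)$. By Lemma 3,
$$\ell_{t+1}-\ell_t\ge\tfrac h2\|p_t\|^2-\|v_t\|^2/\beta-\langle N_{t+1},v_t\rangle .$$
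Since $\langle N_t,v_t\rangle\le0$ and $h\le1/\beta$, (B6) gives
$$\langle N_{t+1},v_t\rangle\le\langle N_{t+1}-N_t,v_t\rangle\le\tfrac h4\|p_t\|^2+O\big((\|v_t\|^2+\|v_{t-1}\|^2)/\beta\big).$$
Hence $h\mathcal P\lesssim\mathcal V/\beta+\iota[\![|\ell_t|]\!]$ by (B3).

Next, $\ell_t=-J_t-\langle N^\star,u_t\rangle+\frac\mu2\|u_t\|^2$, and $0\le-\langle N^\star,u_t\rangle\le R_t$. By (B7) and Young's inequality, $[\![|\ell_t|]\!]\lesssim\mathcal E+\mathcal V/(\beta^2\mu)$. Lemma 4 gives $\iota\mathcal E\lesssim h\mathcal V\le\mathcal V/\beta$. Since $\iota\le\beta\mu$, the remaining term is also at most $\mathcal V/\beta$. ∎

### B.5 Proof of Lemma 6

Put $\mathcal W=h\mathcal P+\mathcal V/\beta$ and $\mathcal R=h\mathcal W+\epsilon^{20}$. For relations indexed by $k\in\mathbb Z$, write $\approx$ and $\lessapprox$ for equality and inequality up to $O(\mathcal R)$ times a fixed polynomial in $1+|k|$.

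Set $\lambda_t=\lambda_0$ for $t<0$. Let $\tilde v_t=\sqrt{w_t}\,v_t$ and $\tilde p_t=\sqrt{w_t}\,p_t$ for $t\ge1$, extended by zero. Define
$$\Gamma_k=[\![\langle N_t,\lambda_t-\lambda_{t+k}\rangle]\!],\qquad\mathcal V_k=\sum_t\langle\tilde v_t,\tilde v_{t+k}\rangle,\qquad\mathcal P_k=\sum_t\langle\tilde p_t,\tilde p_{t+k}\rangle .$$
Every summand of $\Gamma_k$ is nonnegative, and $\Gamma_0=0$. The sequences $\mathcal V_k$ and $\mathcal P_k$ are even. Put $\beta'=1/\beta-\mu/2$ and $\mathcal Z_k=\beta'\mathcal V_k-h\mathcal P_k$.

**Step 1: A second-difference identity.** We claim
$$\Gamma_{k+1}-2\Gamma_k+\Gamma_{k-1}\approx\mathcal Z_{k+1}-\mathcal Z_k-\tfrac\mu2(\mathcal V_k+\mathcal V_{k+1}).\tag{B9}$$
If $|k|>1/h$, every term is $O(\epsilon^{-2})=O(|k|^{44}\epsilon^{20})$. So assume $|k|\le1/h$.

The summand of $\Gamma_k$ is at most $\langle N_t-N_{t+k},\lambda_t-\lambda_{t+k}\rangle$. By (B6), $\Gamma_k\lesssim k^2\mathcal W$. Shifting $t$ by one in $\Gamma_k-\Gamma_{k-1}$ costs $O(\iota(\Gamma_k+\Gamma_{k-1}))$ by (B3). Hence
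$$\Gamma_{k+1}-2\Gamma_k+\Gamma_{k-1}\approx[\![\langle N_{t+1}-N_t,v_{t+k}\rangle]\!].$$
Here
$$N_{t+1}-N_t=-\beta'(v_t-v_{t-1})-\tfrac\mu2(v_t+v_{t-1})-(g_t-g_{t-1}).$$
Lemma 3, including the bound $\|v_{t+k}\|\lesssim1$, gives
$$\langle g_t-g_{t-1},v_{t+k}\rangle=h\langle p_t,p_{t+k+1}-p_{t+k}\rangle+O\Big(h^2\|p_t\|\sum_{|j-t|\le|k|}\|p_j\|\Big).$$
Finally, in each product with indices $t',t''$, replace $w_t$ by $\sqrt{w_{t'}w_{t''}}$. This costs $O(\iota(1+|k|)\mathcal W)$ and proves (B9).

**Step 2: One lag controls all lags.** Let $S_k=\sum_t\|\tilde v_{t+1}+\dots+\tilde v_{t+|k|}\|^2\ge0$. This sequence is even, $S_0=0$, and its second difference is $2\mathcal V_k$. Summing (B9) gives
$$\Gamma_k-\Gamma_{k-1}\approx-\Gamma_{-1}+\mathcal Z_k-\mathcal Z_0-\tfrac\mu4(S_{k+1}-S_{k-1}).\tag{B10}$$
Subtract (B10) at $-j$ from (B10) at $j$, and sum over $j=1,\dots,k$. The even terms cancel, leaving
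$$\Gamma_k+\Gamma_{-k-1}\approx\Gamma_{-1}-\tfrac\mu2(S_{k+1}+S_k-S_1),\qquad k\ge0 .$$
Nonnegativity, $S_1=\mathcal V$ and the case $k=1$ now yield
$$0\le\Gamma_k\lessapprox\Gamma_{-1}+\mu\mathcal V\quad(k\in\mathbb Z),\qquad\mu(\mathcal V_0+\mathcal V_1)\le\Gamma_{-1}+O(\mathcal R).\tag{B11}$$

**Step 3: Separating frequencies.** Let $\hat\psi:[-\pi,\pi]\to[0,1]$ be smooth and even, equal to $0$ for $|\theta|\le\theta_0$ and to $1$ for $|\theta|\ge2\theta_0$. Take it to be a dilation of a fixed profile. Let $\hat\phi=1-\hat\psi^2$.

The Fourier coefficients $\psi_k,\phi_k$ decay faster than any power, and $\sum_k\phi_k=1$. Also $\phi_k=\theta_0\Phi(\theta_0k)$ for a fixed Schwartz function $\Phi$. We can therefore fix an absolute $\theta_0\le\pi/4$ with $\sum_k|\phi_{k+1}-\phi_k|\le\frac1{10}$.

Put $\mathcal V^{\rm hi}=\|\psi*\tilde v\|_{\ell^2}^2=\mathcal V_0-\sum_k\phi_k\mathcal V_k$, and define $\mathcal P^{\rm hi}$ likewise. Multiply (B10) by $\phi_k$ and sum over $k$. The term in $S$ is odd and vanishes. Summation by parts and (B11) give
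$$\Gamma_{-1}+\beta'\mathcal V^{\rm hi}-h\mathcal P^{\rm hi}\le\tfrac1{10}(\Gamma_{-1}+\mu\mathcal V)+O(\mathcal R).\tag{B12}$$

On the support of $\hat\psi$, the quantity $|e^{i\theta}-1|$ is bounded below. Hence $\mathcal P^{\rm hi}\lesssim\|\psi*(\tilde p_{\cdot+1}-\tilde p)\|_{\ell^2}^2$. By Lemma 3,
$$\tilde p_{t+1}-\tilde p_t=B_t\tilde v_t+O(h\|\tilde p_t\|+h\|\tilde p_{t+1}\|),\qquad\|B_{t-k}-B_t\|\lesssim h|k| .$$
Replacing $B_{t-k}$ by $B_t$ inside the convolution therefore gives
$$\mathcal P^{\rm hi}\lesssim\mathcal V^{\rm hi}+h^2(\mathcal P+\mathcal V).$$
For small $c_2=h\beta$, this implies $\beta'\mathcal V^{\rm hi}-h\mathcal P^{\rm hi}\ge\mu\mathcal V^{\rm hi}-O(\mathcal R)$.

Let $\Xi=\Gamma_{-1}+\mu\mathcal V^{\rm hi}$. Since $\hat\phi\le1+\cos\theta$, Parseval's identity gives $\mathcal V\le\mathcal V_0+\mathcal V_1+\mathcal V^{\rm hi}$. By (B11), $\mu\mathcal V\le\Xi+O(\mathcal R)$. Then (B12) gives $\Xi\le\frac15\Xi+O(\mathcal R)$. Hence $\mu\mathcal V\lesssim\mathcal R$. ∎

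## C Proof of Proposition 1

Let $L_t=\|\ln\pi^*_{\lambda_t}-\ln\pi_t\|_\infty$. For full steps, Lemmas 8–11 of Lu et al. provide a potential $\Phi_t\ge\tau L_t/4$, with $\Phi_0=O(1)$, such that
$$\Phi_{t+1}\le\tfrac{1+\gamma}2\Phi_t+O(\|v_t\|),\qquad\|g_t-g(\pi^*_{\lambda_t})\|\lesssim L_t,$$
$$L_{t+1}\le\Big(\frac\gamma{1-\gamma}\Big)^{2^K-1}\big(L_t+O(\|v_t\|/\tau)\big)^{2^K}.$$
Since $\|v_t\|\lesssim\beta=c_0\tau$, the first inequality gives $L_t\lesssim c_0$ after $O(\ln(1/\epsilon))$ rounds. From then on, the third gives $L_{t+1}\lesssim c_0(L_t+\|v_t\|/\beta)$.

For small $c_0$, smoothness of $F$ and the projection inequality give
$$F(\lambda_{t+1})\le F(\lambda_t)-\|v_t\|^2/(2\beta)+C\beta L_t^2$$
for a constant $C$ independent of $c_0$. The vector $\nabla F(\lambda_{t+1})+N_{t+1}$ has norm $O(\|v_t\|/\beta+L_t)$. Strong convexity therefore gives
$$\mu\big(F(\lambda_{t+1})-F(\lambda^\star)\big)\lesssim\|v_t\|^2/\beta^2+L_t^2 .$$

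Put $\Psi_t=F(\lambda_t)-F(\lambda^\star)+(C+1)\beta L_t^2$. For small $c_0$, these inequalities yield
$$\Psi_t-\Psi_{t+1}\ge\tfrac\beta4\big(\|v_t\|^2/\beta^2+L_t^2\big)\gtrsim\beta\mu\,\Psi_{t+1}.$$
After $O(\epsilon^{-2}\ln(1/\epsilon))$ rounds we thus have $\|\lambda_t-\lambda^\star\|+L_t\le\epsilon^2$. Fact 1 handles $\pi^*_{\lambda_t}$. Since $\mathsf D(\pi^*_{\lambda_t},\pi_t)\lesssim L_t$, (B2) then handles $\pi_t$. ∎
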